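# The Limits of the Exponential Mechanism in General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopi, Lee, Liu, Shen and Tian showed that a regularized exponential mechanism privately minimizes an average of $n$ convex losses, $1$-Lipschitz in an arbitrary norm on $\mathbb R^d$, with excess risk $O(\sqrt{\Theta d\log(1/\delta)}/(n\epsilon))$. Here $\Theta$ is the range of a strongly convex regularizer. We determine how far this bound can be improved. On the unit ball of every norm, we find the risk of the best exponential mechanism, over all priors and temperatures, up to a universal constant. It is governed by the minimax regret of online linear optimization at horizon about $d/\log(\epsilon/\delta)$. In particular, these mechanisms must pay the factor $\sqrt{\Theta d}$, for the best $\Theta$, in every norm. The lower bound loses only $\mathrm{poly}(t)$ against algorithms that make $t$ adaptive calls to such mechanisms. Other private algorithms can do better: we give a norm in which noisy mirror descent gains a factor $\widetilde\Omega(d^{1/4})$. For $n\ge d/\epsilon$, we show that no private algorithm gains more than $\widetilde O(d^{1/4})$ in any norm.

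## 1 Introduction

Sampling from a Gibbs distribution is one of the basic tools of differential privacy. The exponential mechanism [MT07] attains the optimal risk for Euclidean convex optimization under pure privacy [BST14]. With a Gaussian prior, it also does so under approximate privacy [GLL22]. The work [GLL+23a] extended the latter mechanism to all norms, by sampling from the density
$$\propto\exp(-k(F_{\mathcal D}+\mu r)),$$
where $F_{\mathcal D}$ is the empirical loss and $r$ is $1$-strongly convex with range $\Theta$. For $1$-Lipschitz losses, the excess empirical risk is
$$O\left(\frac{\sqrt{\Theta d\log(1/\delta)}}{n\epsilon}\right).\tag{1}$$

The parameter $\Theta$ enters (1) through a sufficient condition for privacy, namely strong logconcavity. It is not clear that the mechanism needs this condition. One could use a discrete or multimodal prior, postprocess the sample, or use early samples to build better priors for later ones. It is also not clear whether (1) is the true cost of privacy in a general norm.

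We answer both questions when the domain is the unit ball. In no norm do these modifications remove the factor $\sqrt{\Theta d}$, unless many samples are drawn. Algorithms of a different kind can save a factor of about $d^{1/4}$, and for large datasets this is the most they can save.

Section 1.1 states the results, Section 1.2 outlines the proofs, and Section 1.3 compares them with earlier work.

### 1.1 Our results

We work in the following setting. Other radii and Lipschitz constants follow by scaling.

**Assumption 1.**

1. $\mathcal X$ is the unit ball of a norm $\|\cdot\|$ on $\mathbb R^d$, and $\mathcal X^*$ is the unit ball of the dual norm $\|\cdot\|_*$.
2. A *loss* is any convex function on $\mathcal X$ that is $1$-Lipschitz in $\|\cdot\|$. A dataset $\mathcal D$ is a sequence of $n$ losses, and $F_{\mathcal D}$ is their average.
3. The privacy parameters satisfy $0<\epsilon\le1$ and $0\le\delta\le\epsilon/25$.

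The *risk* of an algorithm with output $\hat x\in\mathcal X$ is $\sup_{\mathcal D}(\mathbb E F_{\mathcal D}(\hat x)-\min_{\mathcal X}F_{\mathcal D})$. For a probability measure $\pi$ on $\mathcal X$, let $\pi[V]$ be the probability measure proportional to $e^{-V}\pi$.

**Definition 1.** A pair $(k,\pi)$, with $k>0$ and $\pi$ any probability measure on $\mathcal X$, is *private* if sampling from $\pi[kF_{\mathcal D}]$ is $(\epsilon,\delta)$-differentially private. A *$t$-call algorithm* runs for $t$ rounds. In each round it chooses a private pair, using its own randomness and the earlier samples, and receives a fresh sample from $\pi[kF_{\mathcal D}]$. It then outputs any point of $\mathcal X$, with no other access to the data.

Each call receives the full budget $(\epsilon,\delta)$, which only strengthens our lower bound.

**The best exponential mechanism.** For an integer $m\ge1$, define
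$$\mathcal R(m):=\max\ \mathbb E\Big\|\sum_{i\in[m]}\sigma_i\xi_i\Big\|_*.\tag{2}$$
Here the $\sigma_i$ are independent uniform signs, and the maximum is over all $\xi_i=\xi_i(\sigma_1,\dots,\sigma_{i-1})\in\mathcal X^*$. Up to a factor of $2$, this is the minimax regret of online linear optimization on $\mathcal X$ over $m$ rounds [RST15]. Throughout the paper, we let
$$L:=\min\Big\{d,\log\frac\epsilon\delta\Big\},\qquad T:=\Big\lceil\frac dL\Big\rceil,\qquad\alpha:=\min\Big\{1,\frac{L\,\mathcal R(T)}{n\epsilon}\Big\}.\tag{3}$$

**Theorem 1** (Informal, see Theorems 3, 4). *Under Assumption 1, every $t$-call algorithm has risk $\Omega(t^{-12}\alpha)$, and one sample from a suitable private pair has risk $O(\alpha)$. The constants are universal.*

The hard datasets consist of $n$ copies of one loss, so the lower bound also holds for population risk. To compare $\alpha$ with (1), let $\Theta^\star$ be the infimum of the ranges of $1$-strongly convex functions on $\mathcal X$. We show that $d$ rounds of online learning already determine $\Theta^\star$.

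**Theorem 2.** *For every norm on $\mathbb R^d$ and every $m\ge d$,*
$$\sqrt{\Theta^\star m/104}\le\mathcal R(m)\le\sqrt{2\Theta^\star m}.$$
*The upper bound holds for all $m\ge1$.*

It follows that $\sqrt{\Theta^\star d}/21\le L\mathcal R(T)\le2\sqrt{\Theta^\star dL}$. Under Gaussian differential privacy the factor $\sqrt L$ disappears. The mechanism of [GLL+23a], with the best regularizer, is then optimal among exponential mechanisms in every norm, up to a constant (Corollary 1).

**$\ell_p$ and Schatten-$p$ norms.** Table 1 evaluates the rate in standard geometries. For $p=1$, the bound of [GLL+23a] exceeds the lower bounds it is compared with by $\sqrt{\log d}$. No prior removes this factor, and neither does any constant number of calls.

| Norm | Optimal risk of one call |
|---|---|
| $\ell_p$, $1\le p\le2$ | $\frac1{n\epsilon}\sqrt{dL\min\{\frac1{p-1},\log d\}}$ |
| Schatten-$p$, $1\le p\le 2$ | $\frac1{n\epsilon}\sqrt{dL\min\{\frac1{p-1},\log d_2\}}$ |
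| $\ell_p$, $2\le p\le\infty$ | $\frac1{n\epsilon}d^{1-1/p}L^{1/p}$ |

*Table 1: Rates from Corollary 2, up to universal constants and truncation at $1$, for $d\ge3$ and $L\le d/\log d$. Matrices are $d_1\times d_2$, with $d_1\ge d_2\ge3$ and $d=d_1d_2$.*

**General private algorithms.** Consider the norm $\max\{\|x\|_\infty,\|x\|_1/\sqrt d\}$ and let $n\ge d/\epsilon$. Every $t$-call algorithm has risk $\Omega(t^{-12}d^{3/4}/(n\epsilon))$, whereas noisy mirror descent has risk $\widetilde O(\sqrt d/(n\epsilon))$ (Corollary 3). Thus (1) can be polynomially suboptimal, and closing the gap with exponential mechanisms requires polynomially many calls.

This example is extremal. In every norm, when $n\ge d/\epsilon$, every private algorithm has risk $\widetilde\Omega(d^{-1/4}\sqrt{\Theta^\star d}/(n\epsilon))$ (Theorem 5, in Appendix A).

### 1.2 Our techniques

The analysis of [GLL+23a] derives privacy from strong convexity. We begin with an implication in the reverse direction: privacy for linear losses bounds the second differences of the log-Laplace transform of the prior. Summing this bound along a martingale that attains (2) gives a random linear function on which a sample makes little progress, unless $k$ is small.

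When $k$ is small, the sample carries much less than $d$ bits about the loss. Milman's quotient of subspace theorem supplies, in every norm, a random convex function on which progress requires about $d$ bits. The maximum of the two random functions is therefore hard at every temperature.

To handle adaptive calls, we take the maximum of $t+1$ independent copies with increasing offsets, as in parallel lower bounds for convex optimization [Nem94, DG20]. Those lower bounds concern local oracles, whereas a Gibbs sample depends on the whole function. However, the later copies only increase the loss, and only on a set that the sample rarely visits. A rejection sampling argument then shows that each call reveals at most one new copy.

For the upper bound, we average the value functions of the game (2) and take a convex conjugate. The resulting potential is uniformly convex above the scale $\mathcal R(m)/m$. Its Gibbs measure gives the optimal prior, and the Cramér transform of that measure gives the regularizer in Theorem 2.

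### 1.3 Prior work

**Private optimization.** Lower bounds of order $\sqrt{d\log(1/\delta)}/(n\epsilon)$ in $\ell_p$ norms were developed in [BST14, AFKT21, BGN21, LLL24]. They apply to all private algorithms, but do not capture the factor $\sqrt\Theta$. The upper bound in our separation is the noisy mirror descent method of [TTZ14]; the new part is the lower bound for exponential mechanisms. Appendix A follows the use of volume and discrepancy in privacy lower bounds [HT10, NTZ13], and relies on geometric theorems of [DNTT18, MV03].

**Privacy through sampling.** Iterated Gibbs samplers attain optimal rates in several Euclidean problems [GTU22]. The works [GLL+23b, GST26] improve the query complexity of the mechanism of [GLL+23a] without improving its risk. The former also shows that strongly logconcave measures have smooth log-Laplace transforms. Our Lemma 1 obtains a discrete form of smoothness from privacy alone. We know of no earlier lower bound that matches (1) for all priors, or that treats adaptive Gibbs sampling in general norms.

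**Online learning and convex geometry.** The link between martingales and uniformly convex functions goes back to Pisier [Pis75]. It underlies the universality of mirror descent [SST11] and the Burkholder method [FRS18], and our potential is a construction of this type. The work [GSJ24] proves that regularizers attain the minimax regret up to a constant as the horizon tends to infinity. Theorem 2 shows that horizon $d$ suffices, in analogy with the computation of type $2$ constants on $d$ vectors [TJ79].

Privacy-type stability was used to bound regret in [AJL+19]. Our concentration argument is Maurey's [Mau91], and Cramér transforms were used as barriers in [BE15]. The quotient of subspace theorem has recently been used to transfer bandit lower bounds to arbitrary convex bodies [Sto27].

## 2 Preliminaries

**General notation.** We write $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive universal constants that may change between occurrences; subscripted constants are fixed. The notation $\widetilde O,\widetilde\Omega$ hides powers of $\log d$ and $\log\frac1\delta$. The Euclidean unit ball of $\mathbb R^m$ is $B_2^m$. From (3), we have $L\ge1$ and $d\le LT\le2d$.

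**Optimization.** A function $f$ is $\mu$-strongly convex if, for all $x,y$ and $a\in[0,1]$,
$$f(ax+(1-a)y)\le af(x)+(1-a)f(y)-\tfrac\mu2a(1-a)\|x-y\|^2.$$
A closed convex function is $\mu$-strongly convex in $\|\cdot\|$ if and only if its conjugate is $\frac1\mu$-smooth in $\|\cdot\|_*$ [KST12].

**Probability.** We call the partial sums $M_j=\sum_{i\le j}\sigma_i\xi_i$ in (2) an *admissible martingale*. The function $\mathcal R$ is nondecreasing and subadditive, and $\mathcal R(1)=1$. Taking all $\xi_i$ equal and using Khintchine's inequality gives $\mathcal R(m)\ge\sqrt{m/2}$. We use concentration on the sphere, Sudakov's inequality and the Prékopa–Leindler inequality in their standard forms [AGM15].

**Privacy.** An algorithm is $(\epsilon,\delta)$-differentially private if $P(S)\le e^\epsilon Q(S)+\delta$ for all events $S$, whenever $P,Q$ are its output laws on datasets that differ in one entry. It satisfies $\rho$-Gaussian differential privacy ($\rho$-GDP) if it meets every such guarantee met by the pair $\mathcal N(0,1),\mathcal N(\rho,1)$ [DRS22].

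## 3 A lower bound in general norms

This section proves the lower bound in Theorem 1. Section 3.1 derives the only consequence of privacy that we use. Section 3.2 constructs two random functions, and Section 3.3 combines them. We abbreviate
$$\mathcal R:=\mathcal R(T),\qquad s:=\frac{\alpha}{18\mathcal R}=\frac1{18}\min\Big\{\frac1{\mathcal R},\frac L{n\epsilon}\Big\}.$$

### 3.1 Smoothness from privacy

For a pair $(k,\pi)$, let $\bar x$ be the mean of $\pi$, and define
$$\Lambda(g):=\log\mathbb E_{x\sim\pi}\,e^{k\langle g,x-\bar x\rangle}.$$
This function is convex and nonnegative, and $\Lambda(0)=0$.

**Lemma 1.** *If $(k,\pi)$ is private, $\|g\|_*\le\frac14$ and $\xi\in\mathcal X^*$, then*
$$\tfrac12\big(\Lambda(g+s\xi)+\Lambda(g-s\xi)\big)\le\Lambda(g)+2L.$$

*Proof.* Let $Y(x)=\frac k{2n}\langle\xi,x-\bar x\rangle$. For $|a|\le s$, let $\nu_a$ be the output law on $n$ copies of the loss $-\langle g+a\xi,\cdot\rangle$, so that $\nu_a\propto e^{2naY}\nu_0$. Define
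$$z(a):=\log\mathbb E_{\nu_a}e^Y,\qquad W_a:=\{x:|Y(x)-z(a)|\le2\epsilon\}.$$
Replacing one copy by the loss $-\langle g+(a+\frac12)\xi,\cdot\rangle$ gives the output law $\nu'=e^{Y-z(a)}\nu_a$.

On $S=\{Y<z(a)-2\epsilon\}$, privacy gives
$$\nu_a(S)\le e^\epsilon\nu'(S)+\delta\le e^{-\epsilon}\nu_a(S)+\delta.$$
Hence $\nu_a(S)\le2\delta/\epsilon$. On $S'=\{Y>z(a)+2\epsilon\}$, exchanging the two laws gives $\nu_a(S')\le\nu'(S')\le2\delta/\epsilon$. Therefore
$$\nu_a(\mathcal X\setminus W_a)\le4\delta/\epsilon\le4/25.\tag{4}$$

We claim that $|z(a)-z(0)|<5\epsilon$ for all $|a|\le s$. Otherwise, by continuity, equality holds for some such $a$. Then $W_0$ and $W_a$ are disjoint, and $Y$ varies by at most $9\epsilon$ on their union. On this union, $d\nu_a/d\nu_0$ thus varies by a factor of at most $e^{18ns\epsilon}\le e^L$. By (4),
$$\Big(\frac{21}{25}\Big)^2\le\nu_a(W_a)\nu_0(W_0)\le e^L\nu_0(W_a)\nu_a(W_0)\le e^L\Big(\frac{4\delta}\epsilon\Big)^2\le\frac{16}{25},$$
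which is a contradiction.

It follows that $|Y-z(0)|\le7\epsilon$ on $W_a$. Since $\nu_a(W_a)\ge\frac12$,
$$e^{\Lambda(g+a\xi)-\Lambda(g)}=\mathbb E_{\nu_0}e^{2naY}\le2\,\mathbb E_{\nu_0}\big[e^{2naY}\mathbf 1_{W_a}\big]\le2e^{2naz(0)+14n|a|\epsilon}.$$
Take logarithms and average over $a=\pm s$. The result is at most $\log2+\frac{14}{18}L\le2L$. ∎

### 3.2 Two random functions

We recall two results from convex geometry.

**Proposition 1** (John's theorem, see [AGM15]). *There is a finitely supported random vector $\xi$ with $\|\xi\|_*=1$ and $\mathbb E\langle\xi,x\rangle^2\le1/d$ for all $x\in\mathcal X$.*

To obtain this form, choose coordinates in which $B_2^d$ is the largest ellipsoid in $\mathcal X^*$, so that $\mathcal X\subseteq B_2^d$. Then draw a contact point with probability proportional to its weight in John's decomposition.

**Proposition 2** (Quotient of subspace theorem, [Mil85]). *There is a universal $K\ge1$ such that, for every norm, there are a subspace $E$, an integer $d'\ge d/2$ and a linear map $\mathbf Q:E\to\mathbb R^{d'}$ with*
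$$K^{-1}B_2^{d'}\subseteq\mathbf Q(\mathcal X\cap E)\subseteq B_2^{d'}.$$

Our first random function is linear, and is hard when $k$ is large.

**Lemma 2.** *For each $\kappa\in[1,\sqrt d]$, there is a finitely supported random vector $\ell$ with $\|\ell\|_*=1$ and the following properties.*

1. *For every fixed $x\in\mathcal X$, $\mathbb E\langle\ell,x\rangle^2\le\kappa^{-2}$.*
2. *Fix a private pair $(k,\pi)$ and $\omega\ge0$. If the conditional law of $x$ given $\ell$ has density at most $e^{k\omega}$ with respect to $\pi$, then*
$$\mathbb E\langle\ell,x\rangle_+\le\frac1\kappa+\frac{144\kappa}\alpha\Big(\omega+\frac{25d}k\Big).$$

*Proof.* We define a stopped martingale with final value $M$, and an event $\mathcal E$, in two cases. In both, $\ell$ has the law of $M/\|M\|_*$ conditioned on $\mathcal E$.

Suppose first that $\mathcal R\ge4\kappa\sqrt T$. Take an admissible martingale attaining $\mathcal R$, and stop it when its norm first reaches $\mathcal R/2$. Let $\mathcal E$ be the event that this happens by time $T$. At that moment the norm is at most $\mathcal R/2+1$. The sum of the remaining increments has conditional expected norm at most $\mathcal R$. Thus
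$$\mathcal R\le\mathcal R/2+\Pr[\mathcal E]\,(1+\mathcal R),$$
which gives $\Pr[\mathcal E]\ge\frac14$. Since $\mathbb E\langle M,x\rangle^2\le T$, we get $\mathbb E\langle\ell,x\rangle^2\le16T/\mathcal R^2\le\kappa^{-2}$.

Suppose instead that $\mathcal R<4\kappa\sqrt T$. Draw $\xi$ from Proposition 1, independently of the signs. Stop $(\sigma_1+\dots+\sigma_j)\xi$ when its norm first reaches $\sqrt T/2$, and let $\mathcal E$ be the event that this happens by time $T$. The Paley–Zygmund inequality gives $\Pr[\mathcal E]\ge\frac3{16}$. Since $\ell=\pm\xi$ and $\mathcal E$ is independent of $\xi$, we get $\mathbb E\langle\ell,x\rangle^2\le1/d\le\kappa^{-2}$. This proves the first property.

In both cases, $\Pr[\mathcal E]\ge\frac16$, and $\|M\|_*\ge\mathcal R/(8\kappa)$ on $\mathcal E$. Before stopping, the martingale has norm at most $\mathcal R\le1/(18s)$. Lemma 1 therefore applies at each step, and gives $\mathbb E\Lambda(sM)\le2LT\le4d$.

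Let $\lambda=s\mathcal R/(8\kappa)=\alpha/(144\kappa)$. As $\Lambda$ is nonnegative and nondecreasing along rays from $0$,
$$\mathbb E\Lambda(\lambda\ell)\le\mathbb E[\Lambda(sM)\mid\mathcal E]\le24d.$$
Set $Z=k\lambda\langle\ell,x-\bar x\rangle$. Jensen's inequality and the density bound give
$$\mathbb E[Z_+\mid\ell]\le\log\mathbb E[e^{Z_+}\mid\ell]\le k\omega+\log\big(1+e^{\Lambda(\lambda\ell)}\big)\le k\omega+\log2+\Lambda(\lambda\ell).$$
Hence $\mathbb EZ_+\le k\omega+25d$. Divide by $k\lambda$ and add $\mathbb E|\langle\ell,\bar x\rangle|\le1/\kappa$. ∎

Our second random function is hard when $k$ is small. With the notation of Proposition 2, let $u$ be uniform on the unit sphere of $\mathbb R^{d'}$, and define
$$\chi_u(x):=\min_{y\in\mathcal X\cap E}\big\{\langle u,\mathbf Qy\rangle+2\|x-y\|\big\},\qquad\phi(x):=\mathbb E_u\chi_u(x).$$

**Lemma 3.** *The functions $\chi_u$ and $\phi$ are convex and $2$-Lipschitz. Moreover, $\phi\ge0$, with equality on $\mathcal X\cap E$. There is a universal $c_0>0$ such that, for every fixed $x\in\mathcal X$ and $\gamma>0$,*
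$$\Pr_u\big[|\chi_u(x)-\phi(x)|>\gamma\big]\le2e^{-c_0\gamma^2d}.$$

*Proof.* The expression being minimized is jointly convex in $(x,y)$ and $2$-Lipschitz in $x$. This gives the first claim.

Let $y_0$ be a nearest point to $x$ in $\mathcal X\cap E$. For every $y\in\mathcal X\cap E$,
$$|\langle u,\mathbf Q(y-y_0)\rangle|\le\|y-y_0\|\le2\|x-y\|.$$
So $\chi_u(x)\ge\langle u,\mathbf Qy_0\rangle$, with equality when $x=y_0$. Taking expectations gives the second claim. Finally, $\chi_u(x)$ is $1$-Lipschitz in $u$ in the Euclidean norm, so the last claim follows from concentration on the sphere. ∎

### 3.3 Adaptive calls

We can now prove our main lower bound.

**Theorem 3** (Lower bound). *Under Assumption 1, for every $t\ge1$ and every $t$-call algorithm, there is a loss $F$ such that the output $\hat x$ on $n$ copies of $F$ satisfies*
$$\mathbb EF(\hat x)-\min_{\mathcal X}F\ge c\,t^{-12}\alpha.$$

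*Proof.* Set
$$N=t+1,\quad\eta=\frac1{100N},\quad\beta=\frac1{24K\sqrt N},\quad\gamma=\frac\beta{6N},\quad\kappa=\frac{12N}{\gamma\eta}=\frac{7200N^3}\beta.$$
Fix a universal $C_1\ge1$ large enough that $d\ge C_1\kappa^2$ implies
$$2e^{-c_0\gamma^2d/2}\le\eta^2.\tag{5}$$
This is possible because $\gamma\kappa\ge1/\eta$. We assume $d\ge C_1\kappa^2$ until the last step of the proof.

*The instance.* Let $\omega=c_1\alpha\gamma^2/\kappa^2$, where $c_1=\frac1{144}(1+50/c_0)^{-1}$, and let $\tau=\omega/(28N)$. Draw $\ell_1,\dots,\ell_N$ as in Lemma 2 and $u_1,\dots,u_N$ as in Lemma 3, all independently. Define
$$h_j:=\max\big\{\chi_{u_j},\ \phi-12N\langle\ell_j,\cdot\rangle\big\},\qquad H_j:=\tau\max_{i\le j}\,(h_i-2i\gamma),\qquad F:=H_N.$$
Each $H_j$ is convex, with Lipschitz constant at most $14N\tau=\omega/2\le1$. Thus $F$ is a loss, and $H_j$ varies by at most $\omega$ on $\mathcal X$. In particular, for any pair $(k,\pi)$, the law $\pi[kH_j]$ has density at most $e^{k\omega}$ with respect to $\pi$.

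*The minimum is small.* Choose $v_j\in\mathcal X$, depending only on $\ell_j$, with $\langle\ell_j,v_j\rangle=1$. If $|\langle u_i,u_j\rangle|\le\frac1{2N}$ for all $i\ne j$, then $\|\sum_ju_j\|_2\le2\sqrt N$. In that case, Proposition 2 gives $y\in\frac12(\mathcal X\cap E)$, depending only on the $u_j$, with
$$\mathbf Qy=-6\beta\sum_{j\in[N]}u_j.$$
Otherwise set $y=0$. Consider the conditions
$$|\langle u_i,u_j\rangle|\le\frac1{2N},\qquad|\langle\ell_i,v_j\rangle|\le\frac1{2N},\qquad|\langle\ell_j,y\rangle|\le\frac\beta{4N}\qquad\text{for all }i\ne j.$$
The three inner products have second moments at most $2\kappa^{-2}$, $\kappa^{-2}$ and $\kappa^{-2}$, respectively. By Chebyshev's inequality, some condition fails with probability at most $28N^4/(\beta\kappa)^2<0.01$.

When all of them hold, let $x^\star=y+\frac\beta N\sum_jv_j\in\mathcal X$. Then $\|x^\star-y\|\le\beta$ and $\chi_{u_j}(y)\le\langle u_j,\mathbf Qy\rangle\le-3\beta$. Consequently,
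$$\chi_{u_j}(x^\star)\le-\beta,\qquad\phi(x^\star)\le2\beta,\qquad12N\langle\ell_j,x^\star\rangle\ge3\beta.$$
So $h_j(x^\star)\le-\beta$ for every $j$, and $\min F\le-\tau\beta$.

*An ideal execution.* Run the algorithm, but answer its $j$th call $(k_j,\pi_j)$ with $x_j\sim\pi_j[k_jH_j]$. In this execution, $(k_j,\pi_j)$ is independent of $(u_i,\ell_i)_{i\ge j}$, and $x_j$ is independent of $(u_i,\ell_i)_{i>j}$. The output $\hat x$ is independent of $(u_N,\ell_N)$. We claim that, for each $j\in[t]$,
$$\Pr\big[h_j(x_j)<\phi(x_j)-\gamma\big]\le2\eta.\tag{6}$$

Condition on $(k_j,\pi_j)=(k,\pi)$. The event in (6) requires both $\chi_{u_j}(x_j)<\phi(x_j)-\gamma$ and $12N\langle\ell_j,x_j\rangle>\gamma$.

If $k\omega\le c_0\gamma^2d/2$, we bound the first requirement. By the density bound, Fubini's theorem and Lemma 3, it has probability at most $e^{k\omega}\cdot2e^{-c_0\gamma^2d}$. This is at most $\eta^2$ by (5).

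Otherwise $d/k\le2\omega/(c_0\gamma^2)$, and we bound the second requirement. Lemma 2 and the choice of $\omega$ give
$$\mathbb E\langle\ell_j,x_j\rangle_+\le\frac1\kappa+\frac{144\kappa\omega}\alpha\Big(1+\frac{50}{c_0\gamma^2}\Big)\le\frac2\kappa.$$
By Markov's inequality, the probability is at most $24N/(\gamma\kappa)=2\eta$. This proves (6).

For $i>j$, independence, Lemma 3 and the first part of Lemma 2 give
$$\Pr\big[h_i(x_j)>\phi(x_j)+\gamma\big]\le\eta^2+\Big(\frac{12N}{\gamma\kappa}\Big)^2=2\eta^2.\tag{7}$$
Similarly, since $h_N\ge\chi_{u_N}$ and $\phi\ge0$,
$$\Pr[h_N(\hat x)<-\gamma]\le\eta^2.\tag{8}$$

By a union bound, with probability at least $0.9$ we have $\min F\le-\tau\beta$ and none of the events in (6)–(8) occurs. Call this event $\mathcal G$. On $\mathcal G$, for all $i>j$,
$$h_i(x_j)-2i\gamma\le\phi(x_j)-\gamma-2j\gamma\le h_j(x_j)-2j\gamma.$$
Hence $F(x_j)=H_j(x_j)$ for every $j\in[t]$. Also, $F(\hat x)\ge-\tau(2N+1)\gamma\ge-\tau\beta/2$ on $\mathcal G$.

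*The real execution.* Since $F\ge H_j$, we can sample from $\pi_j[k_jF]$ by rejection: propose from $\pi_j[k_jH_j]$, and accept with probability $e^{-k_j(F-H_j)}$. Give the two executions the same internal randomness. As long as they agree, use $x_j$ as the first proposal in round $j$.

On $\mathcal G$, every such proposal is accepted, so the executions coincide. Averaged over $F$, the real excess risk is therefore at least
$$0.9\cdot\frac{\tau\beta}2\ge c\,\alpha N^{-23/2}.$$
Some fixed $F$ attains this bound.

*Small dimension.* Finally, suppose $d<C_1\kappa^2$, so that $d\le CN^7$. Fix $\xi$ with $\|\xi\|_*=1$, let $a=s/(Lt)$, and consider the two losses $\pm a\langle\xi,\cdot\rangle$. By Lemma 1 and convexity, the two laws $P_\pm$ of any one call satisfy
$$\int\sqrt{dP_+dP_-}=\exp\Big(-\frac{\Lambda(a\xi)+\Lambda(-a\xi)}2\Big)\ge e^{-2/t}.$$
Integrating one round at a time, the same quantity for the two transcripts is at least $e^{-2}$. Their total variation distance is then at most $1-e^{-4}/2$.

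At every point, the two excess losses sum to $2a$. So one of the two expected excess losses is at least $ae^{-4}/2$. Since $L\mathcal R\le LT\le2d$, we have $a\ge\alpha/(36dt)\ge c\alpha N^{-8}$, as required. ∎

The proof uses privacy only for linear losses. It also allows each call to use a publicly chosen subset of the data, because privacy on fewer than $n$ samples still implies Lemma 1.

## 4 Optimal priors and regularizers in general norms

In Section 4.1, we construct a prior that matches Theorem 3. In Section 4.2, we use the same construction to relate $\mathcal R$ to $\Theta^\star$. Section 4.3 treats specific norms.

### 4.1 A matching exponential mechanism

We use the following bound on the error of a Gibbs sample.

**Proposition 3** ([dKL18], Corollary 1). *If $V:\mathcal X\to\mathbb R$ is convex and $x$ has Lebesgue density proportional to $e^{-V}$ on $\mathcal X$, then $\mathbb EV(x)\le\inf V+d$.*

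**Lemma 4.** *Let $m\ge1$ and $\Delta=\mathcal R(m)/m$. There is a convex $\psi:\mathcal X\to[-m,0]$ with the following property. Let $b>0$, let $W:\mathcal X\to\mathbb R$ be convex, and let $x$ have density proportional to $e^{-b\psi-W}$ on $\mathcal X$. Then, for every $1$-Lipschitz $f$,*
$$\mathbb E\exp\Big(\frac b\Delta\big(f(x)-\mathbb Ef(x)\big)\Big)\le e^{2b}.$$

*Proof.* Let $\Phi_j(g)$ be the maximum of $\mathbb E\|g+M_j\|_*$ over admissible martingales, and let $\Phi=\frac1m\sum_{j=0}^{m-1}\Phi_j$. For $j\le m$, we have
$$\|g\|_*\le\Phi_j(g)\le\|g\|_*+\mathcal R(m).$$
For $\xi\in\mathcal X^*$, using $\xi$ as the first step shows that $\frac12(\Phi_j(g+\xi)+\Phi_j(g-\xi))\le\Phi_{j+1}(g)$. Averaging over $j$ gives
$$\tfrac12\big(\Phi(g+\xi)+\Phi(g-\xi)\big)\le\Phi(g)+\Delta.$$

The conjugate $\Phi^*$ takes values in $[-\mathcal R(m),0]$ on $\mathcal X$. Testing $\Phi^*(x)$ at $g+\xi$ and $\Phi^*(y)$ at $g-\xi$ yields
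$$\Phi^*(x)+\Phi^*(y)\ge\langle g,x+y\rangle-2\Phi(g)+\langle\xi,x-y\rangle-2\Delta.$$
Let $\psi=\Phi^*/\Delta$ and $V=b\psi+W$. Maximizing over $g$ and $\xi$, and using convexity of $W$, we obtain
$$V(x)+V(y)-2V\Big(\frac{x+y}2\Big)\ge\frac b\Delta\|x-y\|-2b.$$

The Prékopa–Leindler inequality therefore applies to the functions $e^{bf/\Delta-V}$, $e^{-bf/\Delta-V}$ and $e^{b-V}$ on $\mathcal X$. It gives $\mathbb Ee^{bf/\Delta}\cdot\mathbb Ee^{-bf/\Delta}\le e^{2b}$. By Jensen's inequality, the second factor is at least $e^{-b\mathbb Ef/\Delta}$. ∎

**Theorem 4** (Upper bound). *Under Assumption 1, there is a private pair $(k,\pi)$, with $\pi$ logconcave, such that one sample from $\pi[kF_{\mathcal D}]$ has risk at most $16\alpha$.*

*Proof.* Every output has excess loss at most $2$, so it suffices to prove the bound $16L\mathcal R(T)/(n\epsilon)$.

If $L=d$, then $T=1$. Take $\pi$ uniform and $k=n\epsilon/4$. The difference of two losses varies by at most $4$ on $\mathcal X$, so this pair is $(\epsilon,0)$-private. By Proposition 3, its risk is at most $4d/(n\epsilon)$.

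Otherwise $L=\log(\epsilon/\delta)$. Take $\psi$ and $\Delta$ from Lemma 4 with $m=T$, and set
$$\pi\propto e^{-L\psi},\qquad k=\frac{n\epsilon}{8\Delta}.$$
Let $P$ and $Q$ be the output laws before and after a loss $f$ is replaced by $f'$. Let $Z$ be the $1$-Lipschitz function $(f-f')/2$, centered under $P$. By Jensen's inequality,
$$\frac{dQ}{dP}=\frac{e^{\epsilon Z/(4\Delta)}}{\mathbb E_Pe^{\epsilon Z/(4\Delta)}}\le e^{\epsilon Z/(4\Delta)}.$$
For $w\ge0$ and $a\ge1$, we have $(w-1)_+\le w^a/a$. Apply this with $a=4L/\epsilon$, and then apply Lemma 4 with $b=L$. For every event $S$,
$$Q(S)-e^\epsilon P(S)\le e^\epsilon\,\mathbb E_P\big(e^{\epsilon Z/(4\Delta)-\epsilon}-1\big)_+\le\frac{e^\epsilon\epsilon}{4L}\,\mathbb E_Pe^{LZ/\Delta-4L}\le\epsilon e^{-2L}\le\delta.$$
So the pair is private. Proposition 3, applied to $V=kF_{\mathcal D}+L\psi$, bounds its risk by
$$\frac{LT+d}k\le\frac{2LT}k=\frac{16L\mathcal R(T)}{n\epsilon}.\qquad∎$$

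### 4.2 Strongly convex regularizers

*Proof of Theorem 2.* The upper bound is standard. Let $r$ be $1$-strongly convex on $\mathcal X$ with range $\Theta$. Its conjugate $r^*$ is $1$-smooth. For any admissible martingale and any $a>0$,
$$a\,\mathbb E\|M_m\|_*-\sup r\le\mathbb Er^*(aM_m)\le-\inf r+a^2m/2.$$
Optimizing $a$ gives $\mathcal R(m)\le\sqrt{2\Theta m}$.

For the lower bound, let $m\ge d$, and take $\psi$ and $\Delta$ from Lemma 4. Let $\pi\propto e^{-\psi}$ and $\Gamma(g)=\log\mathbb E_\pi e^{\langle g,x\rangle}$. For $\xi\in\mathcal X^*$, the quantity $\nabla^2\Gamma(g)[\xi,\xi]$ is the variance of $\langle\xi,x\rangle$ under the density proportional to $e^{\langle g,x\rangle-\psi(x)}$.

Apply Lemma 4 with $b=1$ to $f=\pm\langle\xi,\cdot\rangle$. Since $\cosh z\ge1+z^2/2$, this variance is at most $2(e^2-1)\Delta^2\le13\Delta^2$. Hence $\Gamma^*$ is $(13\Delta^2)^{-1}$-strongly convex. It is nonnegative because $\Gamma(0)=0$.

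Now let $x\in\frac12\mathcal X$. The set $x+\frac12\mathcal X$ lies in $\mathcal X$, has centroid $x$, and occupies a fraction $2^{-d}$ of its volume. The density of $\pi$ with respect to the uniform measure is at least $e^{-m}$. Restricting the expectation to this set and using Jensen's inequality gives
$$\Gamma(g)\ge\langle g,x\rangle-m-d\log2.$$
So $0\le\Gamma^*\le2m$ on $\frac12\mathcal X$. The function $x\mapsto52\Delta^2\,\Gamma^*(x/2)$ is then $1$-strongly convex on $\mathcal X$, with range at most $104\Delta^2m=104\mathcal R(m)^2/m$. ∎

The threshold $m\ge d$ has the right order. In the $\ell_\infty$ norm, $\mathcal R(m)=m$ for $m\le d$, while $\Theta^\star\ge d/2$.

**Corollary 1.** *Under Assumption 1,*
$$\frac{\sqrt{\Theta^\star d}}{21}\le\frac{\mathcal R(d)}2\le L\mathcal R(T)\le2\sqrt{\Theta^\star dL}.\tag{9}$$
*If each call is instead required to satisfy $\rho$-GDP, where $\rho\le\frac1{10}$, then every $t$-call algorithm has risk at least*
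$$c\,t^{-12}\min\Big\{1,\frac{\sqrt{\Theta^\star d}}{n\rho}\Big\}.$$
*For $t=1$, the mechanism of [GLL+23a] attains this bound up to a universal constant.*

*Proof.* Subadditivity gives $\mathcal R(d)\le\lceil d/T\rceil\mathcal R(T)\le2L\mathcal R(T)$. The other inequalities in (9) follow from Theorem 2 and $LT\le2d$.

The total variation distance between $\mathcal N(0,1)$ and $\mathcal N(\rho,1)$ is at most $0.4\rho$. So $\rho$-GDP implies $(\epsilon,\epsilon/25)$-differential privacy with $\epsilon=10\rho$, and Theorem 3 applies.

Conversely, by Theorem 2 of [GLL+23a], sampling from the density proportional to $e^{-k(F_{\mathcal D}+\mu r)}$ satisfies $\rho$-GDP when $\mu=4k/(n\rho)^2$. By Proposition 3, its risk is at most $\mu\Theta+d/k$. For the best $k$, this equals $4\sqrt{\Theta d}/(n\rho)$. ∎

### 4.3 Applications

**$\ell_p$ and Schatten-$p$ norms.** It remains only to evaluate $\mathcal R(T)$.

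**Corollary 2.** *Under Assumption 1 and the conditions in the caption of Table 1, the optimal risk of a $1$-call algorithm is as listed there.*

*Proof.* By Theorems 3 and 4, the optimal risk is of order $\alpha$. Let $q$ be the conjugate exponent of $p$, and note that $\log d\le T\le d$.

For $p\le2$, let $j=\min\{q,\log d\}$. The regularizers of [BCL94], combined with norm equivalence when $p$ is near $1$, give $\Theta^\star\le Cj$. Hence $\mathcal R(T)\le C\sqrt{jT}$.

For the reverse bound, let the $\xi_i$ be independent uniform sign vectors, scaled by $d^{-1/q}$. For $1\le j\le T$, a sum of $T$ uniform signs has magnitude at least $c\sqrt{jT}$ with probability at least $e^{-j}$. Since $de^{-j}\ge1$, with constant probability this happens in at least $de^{-j}/2$ coordinates. As $j\le q$, we get $\mathcal R(T)\ge c\sqrt{jT}$.

The Schatten case is the same, with $j=\min\{q,\log d_2\}$. Use the matrix regularizers of [BCL94] for the upper bound, and diagonal matrices for the lower bound.

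For $p\ge2$, the choice $\xi_i=e_i$ gives $\mathcal R(T)\ge T^{1/q}$. Iterating Clarkson's inequality $\frac12(\|g+\xi\|_q^q+\|g-\xi\|_q^q)\le\|g\|_q^q+\|\xi\|_q^q$ gives equality. ∎

**A polynomial separation.** The unit ball of the next norm contains a cube of dimension $\sqrt d$, which forces $\Theta^\star$ to be large. An exponential mechanism pays for this cube and for the ambient dimension multiplicatively. Noisy mirror descent does not.

**Corollary 3.** *Under Assumption 1, let $d\ge2$, $\delta>0$ and*
$$\|x\|=\max\big\{\|x\|_\infty,\ \|x\|_1/\sqrt d\big\}.$$

1. *Every $t$-call algorithm has risk at least $c\,t^{-12}\min\{1,d^{3/4}/(n\epsilon)\}$.*
2. *Some $(\epsilon,\delta)$-differentially private algorithm has risk at most $C\log d\cdot\sqrt{d\log(1/\delta)}/(n\epsilon)$.*

*Proof.* Let $m=\lfloor\sqrt d\rfloor$. Each $e_i$ lies in $\mathcal X^*$. Every sign vector supported on $[m]$ lies in $\mathcal X$, so $\|g\|_*\ge\sum_{i\le m}|g_i|$. Using each of $e_1,\dots,e_m$ for $m$ steps in (2) gives
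$$\mathcal R(d)\ge m\sqrt{m/2}\ge cd^{3/4}.$$
The first claim follows from (9) and Theorem 3.

For the second claim, we follow [TTZ14]. Since $\|x\|\le\|x\|_2$, each loss has subgradients of Euclidean norm at most $1$. Since $\|x\|_1\le\sqrt d$ on $\mathcal X$, there is a regularizer of range $O(d\log d)$ that is $1$-strongly convex in $\ell_1$.

Run $S=n^2$ steps of mirror descent with this regularizer. Add $\mathcal N(0,\sigma^2\mathbf I)$ noise to each averaged subgradient, where $\sigma=2\sqrt S/(n\rho)$. By composition, this satisfies $\rho$-GDP. It is thus $(\epsilon,\delta)$-private for $\rho=c\epsilon/\sqrt{\log(1/\delta)}$ [DRS22].

The noisy subgradients have expected squared $\ell_\infty$ norm $O(1+\sigma^2\log d)$. By the stochastic mirror descent bound [Bub15, Theorem 6.1], the average iterate has risk
$$O\left(\sqrt{\frac{d\log d\,(1+\sigma^2\log d)}S}\right)=O\left(\frac{\sqrt d\log d}{n\rho}\right).\qquad∎$$

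**Remark on the number of calls.** For $n\ge d/\epsilon$, matching mirror descent in Corollary 3 requires $\widetilde\Omega(d^{1/48})$ calls. We have not optimized the exponent $12$ in Theorem 3. The exact tradeoff between risk and the number of calls remains open, particularly when the calls share one privacy budget.

## A A lower bound for all private algorithms

We show here that the exponent $\frac14$ in Corollary 3 is the largest possible. Let $G$ be a standard Gaussian vector in $\mathbb R^d$, and define
$$w:=\inf\big\{\mathbb E\|\mathbf AG\|_*:\mathcal X^*\subseteq\mathbf AB_2^d\big\},\qquad v:=\sup\ \mathrm{vol}_j\Big(\Big\{a\in\mathbb R^j:\sum_{i\in[j]}a_i\xi_i\in\mathcal X^*\Big\}\Big)^{-1/j}.$$
The infimum is over $d\times d$ matrices. The supremum is over $j\in[d]$ and linearly independent $\xi_1,\dots,\xi_j\in\mathcal X^*$. Taking $j=1$ shows that $v\ge\frac12$.

**Proposition 4** ([DNTT18]). *For every norm on $\mathbb R^d$, $w\le C\log^{7/2}(2d)\,v$.*

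This combines two theorems of [DNTT18], applied with both bodies equal to $\mathcal X^*$. The vector balancing constant is at least $cw/\log^{5/2}(2d)$, and at most $Cv\log(2d)$.

**Proposition 5** ([MV03], Theorem 1). *Let $U\subseteq[-1,1]^j$ be convex and symmetric, and let $0<\zeta<1$. Then $U$ is covered by $(2/\zeta)^{C|I|}$ translates of $\zeta\sqrt jB_2^j$, where $I\subseteq[j]$ is a largest set such that the coordinate projection of $U$ onto $\mathbb R^I$ contains $[-c\zeta,c\zeta]^I$.*

**Theorem 5** (General algorithms). *Under Assumption 1, if $n\ge d/\epsilon$, then every $(\epsilon,\delta)$-differentially private algorithm has risk at least*
$$\frac{c\max\{\sqrt d,\Theta^\star\}}{n\epsilon\log^{9/2}(2d)}\ \ge\ \frac c{d^{1/4}\log^{9/2}(2d)}\cdot\frac{\sqrt{\Theta^\star d}}{n\epsilon}.$$

*Proof.* We first show that $\max\{\sqrt d,\Theta^\star\}\le Cw$. Choose coordinates in which $\mathcal X^*\subseteq B_2^d$ and $\mathbb E\|G\|_*\le2w$. Then $\|G\|_*\ge\|G\|_2$, so $w\ge c\sqrt d$.

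By Sudakov's inequality, $\mathcal X$ has a Euclidean $\sqrt w$-net $\mathcal Y\subseteq\mathcal X$ with $\log|\mathcal Y|\le Cw$. For any admissible martingale, each $\langle M_j,y\rangle$ with $y\in\mathcal Y$ has increments bounded by $1$. The subgaussian maximal inequality then gives
$$\mathbb E\|M_d\|_*\le\mathbb E\max_{y\in\mathcal Y}\langle M_d,y\rangle+\sqrt w\,\mathbb E\|M_d\|_2\le\sqrt{2d\log|\mathcal Y|}+\sqrt{wd}\le C\sqrt{wd}.$$
Theorem 2 now gives $\Theta^\star\le Cw$. By Proposition 4, it suffices to prove that the risk is at least $cv/(n\epsilon\log(2d))$.

Choose $\xi_1,\dots,\xi_j$ attaining the supremum $v$ within a factor of $2$. The set in the definition of $v$ is the polar of
$$U:=\{(\langle\xi_i,x\rangle)_{i\in[j]}:x\in\mathcal X\}\subseteq[-1,1]^j.$$
The Bourgain–Milman inequality [BM87] states that $(\mathrm{vol}(U)\,\mathrm{vol}(U^\circ))^{1/j}\ge c/j$. Hence $\mathrm{vol}(U)^{1/j}\ge cv/j$.

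Let $\zeta=\mathrm{vol}(U)^{1/j}/10$, so that $c/d\le\zeta<1$. Since $\mathrm{vol}(\sqrt jB_2^j)^{1/j}\le5$, covering $U$ requires at least $2^j$ translates of $\zeta\sqrt jB_2^j$. Proposition 5 gives a set $I$ and a number $\zeta'>0$ such that the projection of $U$ onto $\mathbb R^I$ contains $[-\zeta',\zeta']^I$, and
$$|I|\zeta'\ge cv/\log(2d).$$

Draw $z$ uniformly from $\{\pm\zeta'\}^I$, and let $b=\lfloor1/\epsilon\rfloor$. Form a dataset with $b$ copies of the loss $|\langle\xi_i,x\rangle-z_i|$ for each $i\in I$. Fill the remaining entries with the zero loss; there is room because $n\ge d/\epsilon$. By the choice of $I$, the minimum empirical loss is $0$.

Fix $i\in I$ and the other coordinates of $z$. Let $p_\pm$ be the probability that $\langle\xi_i,\hat x\rangle$ has the wrong sign when $z_i=\pm\zeta'$, counting zero as positive. The two datasets differ in $b$ entries, so group privacy gives
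$$1-p_+\le e\,p_-+be\delta\le e\,p_-+e/25.$$
Thus $(p_++p_-)/2\ge\frac17$. Each wrong sign adds at least $b\zeta'/n$ to the empirical loss. The expected excess loss is therefore at least
$$\frac{b|I|\zeta'}{7n}\ge\frac{cv}{n\epsilon\log(2d)},$$
as required. The second inequality in the statement follows from $\max\{\sqrt d,\Theta^\star\}\ge d^{1/4}\sqrt{\Theta^\star}$. ∎
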